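# The convergence time of BLP's fixed-point iteration at a typical market size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of steps in the BLP inversion can be exponential in the scale $H$ of taste heterogeneity, even when the outside share is one half. I show that with a fixed number $K$ of random coefficients this happens only at exceptional market sizes. Fix the products, their sales and any taste distribution, and let log market size range over an interval of length $\ell$, no larger than the outside share. For nine tenths of these market sizes, the iteration from the logit starting value reaches accuracy $\epsilon$ in $O\big((1+H)^{1+K/2}\log(1/\epsilon)/\ell\big)$ steps. Here $H$ is the largest norm of a characteristics vector times the largest norm of a taste vector. If tastes are unbounded, a quantile determined by the smallest share replaces their largest norm. The bound does not otherwise depend on the number of products or simulation draws. For $K\ge3$ the exponent $1+K/2$ is sharp in the worst case over markets and nearby starting values. The same average rate holds for Sinkhorn's algorithm.

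JEL Codes: C25, C63, L13

Keywords: Random coefficients logit demand, BLP, Market size, Smoothed analysis, Sinkhorn's algorithm

Estimating the demand model of Berry, Levinsohn, and Pakes (1995), or BLP, requires mean utilities $\delta$ at which predicted shares $\mathcal S(\delta)$ equal observed shares $\hat{\mathbf s}$. These are usually computed by iterating

$$\delta\leftarrow T(\delta):=\delta+\log\hat{\mathbf s}-\log\mathcal S(\delta).\tag{1}$$

Zerecero (2025) points out that $T$ is not a contraction, and proves that (1) still converges from every starting value. He also bounds the asymptotic rate, to explain the finding of Dubé, Fox, and Su (2012) that a large outside share speeds up the iteration. For a general taste distribution, his bound contains a covariance that depends on the unknown solution. This leaves open how many steps the inversion takes.

The worst case is very slow. Take one product with share $1/2$, and two equally common consumer types with tastes $+H$ and $-H$ for it. The asymptotic rate of (1) is then $1-1/(1+\cosh H)$. But this example needs a coincidence: the product's share equals the mass of the consumers who like it. Shares are sales divided by a market size that the researcher chooses, and a different choice would remove the coincidence.

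With many products and types, the possible coincidences are far too numerous to remove one at a time. In this paper I show that varying the market size alone is still enough. For every taste distribution, the convergence time averaged over market sizes is at most of order $(1+H)^{1+K/2}/\hat s_0$. Here $K$ is the number of random coefficients, $\hat s_0$ is the outside share, and log market size ranges over an interval of length $\hat s_0$. The result includes the discrete distributions that are used in computation. For $K\ge3$ and large $H$, I construct markets that attain this order up to powers of $\log H$. Averaging over a perturbation of an arbitrary instance follows the smoothed analysis of Spielman and Teng (2004), though here only one number is perturbed.

The argument has two parts. First, the convergence time is, up to absolute constants, the sensitivity of the mean utilities to log market size. Its average is therefore the length of the path traced by the solution, divided by the length of the interval. Second, along that path the consumers' inclusive value is a monotone family of convex functions of $K$ variables. Convex geometry limits how many distinct moves such a family can make.

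## 1 The model and the market size

There are $J$ inside goods with characteristics $x_j\in\mathbb R^K$, and an outside good. Consumer $i$ has tastes $\nu_i\in\mathbb R^K$, drawn from a probability distribution $F$. Choice probabilities and shares are

$$\pi_{ij}=\frac{\exp(\delta_j+x_j\cdot\nu_i)}{1+\sum_{m=1}^J\exp(\delta_m+x_m\cdot\nu_i)},\qquad \pi_{i0}=1-\sum_{j=1}^J\pi_{ij},\qquad \mathcal S_j(\delta)=\mathbb E[\pi_{ij}].$$

When shares are simulated, $F$ is the distribution of the draws. All observed shares $\hat s_0,\dots,\hat s_J$ are positive, so there is a unique solution $\delta^*$ (BLP, Appendix). I write $|\cdot|$ for the Euclidean norm on $\mathbb R^K$ and $\mathbf 1$ for a vector of ones. Inequalities between vectors, and functions of vectors, are taken componentwise.

Multiplying the market size by $e^t$, with sales fixed, changes the shares to

$$\hat s_j(t)=e^{-t}\hat s_j\quad(j\ge1),\qquad \hat s_0(t)=1-e^{-t}(1-\hat s_0).$$

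Let $T_t$ be the operator (1) for these shares, and let $\delta^*(t)$ be its fixed point. Define

$$\tau(t):=\left\|\frac{d\delta^*(t)}{dt}\right\|_\infty .$$

In the plain logit model, $\tau(t)=1/\hat s_0(t)$.

**What is known about the speed?** Iteration (1) is closely related to Sinkhorn's matrix scaling algorithm (Bonnet et al., 2022; Qu et al., 2023), and the closest results come from that literature. Franklin and Lorenz (1989) give a geometric rate, but the implied number of steps is exponential in $H$. Dvurechensky, Gasnikov, and Kroshnin (2018) give a count polynomial in $H$ but proportional to the inverse of the tolerance on shares; see also Wang (2026). That is of little help at the tolerances of $10^{-12}$ or less used in demand estimation.

Better geometric rates have required structure. Chizat, Delalande, and Vaškevičius (2024) obtain polynomial dependence on $H$ when one marginal has a regular density on a convex set, which excludes simulation draws. He (2026a) assumes that enough of the mass in each row and column has bounded cost. Qu et al. (2023) and He (2026b) study global convergence through spectral properties of the instance. Proposition 1 below is of this last kind. The main contribution is Propositions 2 and 3, which determine how slow an instance can typically be without any regularity of $F$.

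## 2 Convergence time of the BLP operator

This section states the results and the ideas behind them. The proofs are in the Appendix. Let $\delta^k$ be the $k$-th iterate of $T_t$, and let $\rho(t)$ be the spectral radius of $\nabla T_t(\delta^*(t))$.

**Proposition 1.** *Let $F$ be arbitrary and fix $t$.*

*(i) If $\|\delta^0-\delta^*(t)\|_\infty\le R$, then*
$$\|\delta^k-\delta^*(t)\|_\infty\le e^R\,2^{-\lfloor k/(3\tau(t))\rfloor}.$$
*Moreover, $\rho(t)\le1-1/\tau(t)$.*

*(ii) If $\delta^0=\delta^*(t)-\mathbf 1$, then*
$$\|\delta^k-\delta^*(t)\|_\infty\ge\tfrac12\max\big\{1-k/\tau(t),\ \rho(t)^k\big\}.$$

Thus, in the worst case, reducing an error of size one to one quarter takes of order $\tau(t)$ steps. The inversion is slow exactly when its output is sensitive to the assumed market size.

To bound $\tau$, I need a scale for heterogeneity.

**Assumption 1.** *There is $\bar\nu>0$ such that $\bar\nu\max_j|x_j|\le H$ and $\Pr(|\nu_i|>\bar\nu)\le\hat s_{\min}/10$, where $\hat s_{\min}=\min_{0\le j\le J}\hat s_j$.*

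Every $F$ satisfies this for some $H$. If $F$ has bounded support, $\bar\nu$ can be its radius, and then $H$ does not depend on the shares. If $\nu_i$ is standard normal, one can take $\bar\nu=\sqrt K+\sqrt{2\log(10/\hat s_{\min})}$.

The following is the main result.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $0<\ell\le\hat s_0$, and set $\Gamma=C^K(1+H)^{1+K/2}$.*

*(i) The average convergence time satisfies*
$$\frac1\ell\int_0^\ell\tau(t)\,dt\le\frac{\min\{\Gamma,\ J(2H+8)\}}{\ell}.$$

*(ii) Let $\gamma\in(0,1)$. Outside a fraction $\gamma$ of the values $t\in[0,\ell]$, the following holds for all $R\ge0$ and $0<\epsilon\le1/2$. If $\|\delta^0-\delta^*(t)\|_\infty\le R$, then $\|\delta^k-\delta^*(t)\|_\infty\le\epsilon$ whenever*
$$k\ge\frac{2R}{\ell}+\frac{\Gamma}{\gamma\ell}\log\frac1\epsilon .$$
*For the logit starting value $\delta_j^0=\log(\hat s_j(t)/\hat s_0(t))$, one can take $R=H+1$.*

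With $\ell=\hat s_0$, the bound has the same factor $1/\hat s_0$ as the plain logit model, multiplied by a term that depends only on $H$ and $K$.

The exponent comes from a volume count. Rescale tastes and characteristics to lie in balls of radius about $\sqrt H$, and hence of volume about $H^{K/2}$. Over the interval, the inclusive value and its convex conjugate each change by $O(H)$ at every point. Each time some mean utility moves by a sufficiently large constant, one of the two graphs must sweep out a constant volume. So there are $O(H^{1+K/2})$ such moves.

The next result shows that this count cannot be improved by more than logarithmic factors.

**Proposition 3.** *Let $K\ge3$ and $0<\ell\le\hat s_0<1$. For every sufficiently large $H$ there is a market with outside share $\hat s_0$, finitely many consumer types and $\max_j|x_j|\cdot\max_i|\nu_i|\le H$, such that*
$$\tau(t)\ge\frac1{1-\rho(t)}\ge\frac{c_K}{\ell}\left(\frac H{\log^4H}\right)^{1+K/2}$$
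*for at least one third of the values $t\in[0,\ell]$. The constant $c_K>0$ depends only on $K$.*

By Proposition 1(ii), the iteration started at $\delta^*(t)-\mathbf 1$ then needs of order this many steps, times $\log(1/\epsilon)$, as $\epsilon\to0$. This matches Proposition 2(ii) up to powers of $\log H$.

In the construction, the mean utilities of large products encode the binary digits of the market size. Ignoring logarithms, $H^{K/2}$ small products compete with them. The digits decide which consumer types each small product can attract. Each small product meets the coincidence of the opening example at $H$ different market sizes, and these market sizes are staggered across products.

**The outside-share correction.** Fukasawa (2024) proposes the iteration

$$\delta\leftarrow T(\delta)-\big(\log\hat s_0-\log\mathcal S_0(\delta)\big)\mathbf 1.\tag{2}$$

This is Sinkhorn's algorithm with the normalization $\delta_0=0$. The revised version of that paper (footnote 16) reports later work by Zerecero showing that (2) converges globally, with an asymptotic rate no worse than that of (1). The quantity $\tau$ also controls its finite-step error.

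**Proposition 4.** *Let $F$ be arbitrary, and apply (2) to the shares $\hat{\mathbf s}(t)$. If $\|\delta^0-\delta^*(t)\|_\infty\le R$, the iterates satisfy*
$$\|\delta^k-\delta^*(t)\|_\infty\le e^{2R}\,(9/16)^{\lfloor k/(18\tau(t))\rfloor}.$$
*Hence, in the setting of Proposition 2, the average number of steps to accuracy $\epsilon\le 1/2$ is $O\big(\Gamma\,(R+\log(1/\epsilon))/\ell\big)$. The lower bound on $1/(1-\rho(t))$ in Proposition 3 also holds for the Jacobian of (2), with $c_K/2$ in place of $c_K$.*

Consider entropic optimal transport with quadratic cost and regularization $\lambda\le1$, between an arbitrary measure and a finitely supported measure on the unit ball of $\mathbb R^K$. Any target atom can serve as the outside good, and $H=O(1/\lambda)$. When the mass of that one atom is varied as above, Sinkhorn's average convergence time is $O(\lambda^{-1-K/2}/\ell)$ for fixed $K$.

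## 3 Conclusion

With a fixed number of random coefficients, the convergence time of the BLP inversion is polynomial in taste heterogeneity at most market sizes, whatever the taste distribution. The worst-case exponent is $1+K/2$ when $K\ge3$.

Three limits should be kept in mind. I do not claim that the exponent is sharp for $K\le2$. The constants are not optimized. Finally, $F$ is fixed before the market size is drawn, and the exceptional market sizes depend on $F$. The result therefore does not give a uniform guarantee over parameters chosen adaptively by an outer optimization routine.

## APPENDIX

Fix $t$ and evaluate $\pi_{ij}$ at $\delta^*(t)$. I omit $t$ when it is clear. For $j=0,\dots,J$, let $\mathbb E_j[Z_i]=\mathbb E[\pi_{ij}Z_i]/\hat s_j$ be the average over consumers who choose $j$.

Define $Q_{jm}=\mathbb E_j[\pi_{im}]$ for $0\le j,m\le J$. The matrix $Q$ is stochastic with positive entries, and $(\hat s_jQ_{jm})$ is symmetric and positive semidefinite. Let $P$ be $Q$ without row and column $0$. Differentiation gives $\nabla T(\delta^*)=P$, as in Zerecero (2025, Lemma 2).

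The row sums of $P$ are below one, so $(I-P)^{-1}=\sum_kP^k\ge0$. Applying the implicit function theorem to $\log\mathcal S(\delta^*(t))=\log\hat{\mathbf s}-t\mathbf 1$ gives

$$-\frac{d\delta^*}{dt}=h:=(I-P)^{-1}\mathbf 1\ge\mathbf 1.\tag{3}$$

So $\tau=\|h\|_\infty\ge1$, and every coordinate of $\delta^*(t)$ decreases in $t$.

### Proof of Proposition 1

**Lemma 1** (The Jacobian bounds the nonlinear error). *Let $y=\exp(\delta-\delta^*)$ and $y^+=\exp(T(\delta)-\delta^*)$. Then*
$$y^+-\mathbf 1\le P(y-\mathbf 1),\qquad 1/y^+-\mathbf 1\le P(1/y-\mathbf 1).$$
*Also, $T$ preserves order, and $T(\delta+c\mathbf 1)\le T(\delta)+c\mathbf 1$ for $c\ge0$.*

*Proof.* For a positive vector $(y_0,\dots,y_J)$, let $Z_i=\sum_{m=0}^J\pi_{im}y_m$ and $G_j(y)=1/\mathbb E_j[1/Z_i]$. Jensen's inequality gives $G_j(y)\le\mathbb E_j[Z_i]$ and $1/Z_i\le\sum_m\pi_{im}/y_m$. Hence

$$G(y)\le Qy,\qquad 1/G(y)\le Q(1/y).\tag{4}$$

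With $y_0=1$ we have $\mathcal S_j(\delta)=y_j\hat s_j\mathbb E_j[1/Z_i]$, so $y_j^+=G_j(y)$ for $j\ge1$. The two inequalities follow from (4). The last claims hold because $G$ preserves order and is homogeneous of degree one. □

*Proof of Proposition 1.* (i) Iterating Lemma 1 and using $|\log y|\le\max\{y,1/y\}-1$ gives
$$\|\delta^k-\delta^*\|_\infty\le(e^R-1)\|P^k\|_\infty.$$
The vectors $P^k\mathbf 1$ decrease in $k$ and sum to $h$, so $\|P^k\|_\infty\le\tau/k$. This is at most $1/2$ for $k=\lceil2\tau\rceil\le3\tau$, and submultiplicativity gives the error bound. Since $Ph=h-\mathbf 1\le(1-1/\tau)h$ and $h>0$, we also have $\rho\le1-1/\tau$.

(ii) Let $y^k=\exp(\delta^k-\delta^*)$. Lemma 1 gives
$$\delta^*-\delta^k\ge\mathbf 1-y^k\ge(1-e^{-1})P^k\mathbf 1.$$
We have $\|P^k\|_\infty\ge\rho^k$. Also, $h=\sum_{l<k}P^l\mathbf 1+P^kh$ implies $\tau\le k+\|P^k\|_\infty\tau$. □

### Proof of Proposition 2

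The first two lemmas use solutions at other market sizes as comparison points. They rest on the identity

$$T_t(\delta^*(t'))=\delta^*(t')+(t'-t)\mathbf 1.\tag{5}$$

**Lemma 2** (Secants bound the derivative). *Let $u=|t-t'|>0$ and $\Delta=\|\delta^*(t)-\delta^*(t')\|_\infty$. Then $\tau(t)\le(e^\Delta-1)/u$.*

*Proof.* Let $a_j=\exp(-|\delta_j^*(t')-\delta_j^*(t)|)$. Apply Lemma 1 to $T_t$ at the point $\delta^*(t')$, using its first inequality if $t'>t$ and its second if $t'<t$. By (5), both cases give $e^ua-\mathbf 1\le P(a-\mathbf 1)$. Therefore
$$(I-P)(\mathbf 1-a)\ge(e^u-1)a\ge ue^{-\Delta}\mathbf 1.$$
Multiplying by $(I-P)^{-1}\ge0$ gives $ue^{-\Delta}h\le\mathbf 1-a\le(1-e^{-\Delta})\mathbf 1$. □

**Lemma 3** (Large errors). *Let $u>0$. Suppose $\|\delta^*(t\pm u)-\delta^*(t)\|_\infty\le r$ for both signs, and $\|\delta^0-\delta^*(t)\|_\infty\le R$. Then $\|\delta^k-\delta^*(t)\|_\infty\le r$ for all $k\ge R/u$.*

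*Proof.* We have $\delta^0\le\delta^*(t-u)+R\mathbf 1$. By (5), Lemma 1 and induction,
$$\delta^k\le\delta^*(t-u)+\max\{R-ku,0\}\mathbf 1.$$
In the same way, $\delta^k\ge\delta^*(t+u)-\max\{R-ku,0\}\mathbf 1$. □

Let $B_n$ be the closed Euclidean ball of radius $n$ around the origin. The geometric input is the following theorem.

**Theorem 1** (Bourgain and Milman, 1987). *There is an absolute constant $c_0>0$ such that every compact convex set $\Omega\subset\mathbb R^K$ with the origin in its interior satisfies*
$$\operatorname{vol}(\Omega)\operatorname{vol}(\Omega^\circ)\ge c_0^K\operatorname{vol}(B_1)^2,$$
*where $\Omega^\circ=\{y:y\cdot v\le1\text{ for all }v\in\Omega\}$.*

The theorem is often stated for symmetric sets. The form above follows by applying that case to $\Omega-\Omega$, whose volume is at most $4^K\operatorname{vol}(\Omega)$ by the Rogers–Shephard inequality.

The next proof pairs a cap of a convex function with a cap of its conjugate. I borrow this device from work on polytope approximation; see Arya, da Fonseca, and Mount (2023).

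**Lemma 4** (Chains of convex functions). *Let $n\ge1$ and $M\ge 0$, and let $U_0\le\dots\le U_m\le U_0+M$ be convex, $n$-Lipschitz functions on $\mathbb R^K$. Suppose $\max_{B_n}(U_l-U_{l-1})\ge1$ for each $l$. Then $m\le2M(4n/\sqrt{c_0})^K$.*

*Proof.* Define
$$U^*(x)=\max_{\nu\in B_{2n}}\{x\cdot\nu-U(\nu)\},\qquad\Psi(U)=\int_{B_{2n}}U-\int_{B_{2n}}U^*.$$
Raising $U$ lowers $U^*$, and $\Psi(U_m)-\Psi(U_0)\le2M(2n)^K\operatorname{vol}(B_1)$. I bound the increase of $\Psi$ at each step from below.

*Step 1: A cap.* Write $U=U_{l-1}$ and $W=U_l$. Choose $\nu_0\in B_n$ with $W(\nu_0)-U(\nu_0)\ge1$. Let $g\in B_n$ be a subgradient of $W$ at $\nu_0$, and let $\lambda(\nu)=W(\nu_0)+g\cdot(\nu-\nu_0)$, so that $\lambda\le W$. The function $f=U-\lambda$ is convex and $2n$-Lipschitz, with $f(\nu_0)\le-1$. Thus the compact convex set
$$\Omega=\{\nu-\nu_0:\ \nu\in B_{2n},\ f(\nu)\le-1/2\}$$
contains $B_{1/(4n)}$. It follows that $g+\Omega^\circ/4\subset B_{2n}$. On $\nu_0+\Omega$ we have $W-U\ge1/2$.

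*Step 2: A cap of the conjugate.* Take $y\in\Omega^\circ/4$ and $\nu\in B_{2n}$, and set $s=\max\{f(\nu),0\}$. By convexity, $(\nu-\nu_0)/(2s+2)\in\Omega$, so $y\cdot(\nu-\nu_0)\le(s+1)/2$. Since $W(\nu)-\lambda(\nu)\ge s$,
$$y\cdot(\nu-\nu_0)-\big(W(\nu)-\lambda(\nu)\big)\le1/2.$$
With $U$ in place of $W$, the left side is at least $1$ at $\nu=\nu_0$. The maxima of these two expressions over $B_{2n}$ are $W^*(g+y)$ and $U^*(g+y)$, up to the same additive constant. Hence $U^*-W^*\ge1/2$ on $g+\Omega^\circ/4$.

*Step 3: Volumes.* By the arithmetic–geometric mean inequality and Theorem 1,
$$\Psi(W)-\Psi(U)\ge\tfrac12\big(\operatorname{vol}(\Omega)+4^{-K}\operatorname{vol}(\Omega^\circ)\big)\ge2^{-K}c_0^{K/2}\operatorname{vol}(B_1).$$
Summing over $l$ proves the lemma. □

For the rest of this subsection, Assumption 1 holds, $\ell\le\hat s_0$, $\mathcal I=[-\ell/2,3\ell/2]$ and $D=2H+8$.

**Lemma 5** (Number of moves).

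*(i) For $t,t'\in\mathcal I$ and $j\ge1$,*
$$\big|\delta_j^*(t)-\log(\hat s_j(t)/\hat s_0(t))\big|\le H+\log2,\qquad\|\delta^*(t)-\delta^*(t')\|_\infty\le D.$$

*(ii) There is an absolute constant $C_1\ge1$ with the following property. Let $8\le r\le D$, and let $t_0<\dots<t_m$ be points of $\mathcal I$ with $\|\delta^*(t_l)-\delta^*(t_{l-1})\|_\infty\ge r$ for each $l$. Then $m\le C_1^K(D/r)^{1+K/2}$.*

*Proof.* (i) On $\mathcal I$ we have $e^t\hat s_0(t)=\hat s_0+e^t-1\in[\hat s_0/2,\,9\hat s_0/2]$, and $\hat s_j(t)\ge\hat s_j/5$ for every $j\ge0$. By Assumption 1, consumers with $|\nu_i|\le\bar\nu$ therefore account for at least half of every share.

For these consumers, $e^{\delta_j^*-H}\pi_{i0}\le\pi_{ij}\le e^{\delta_j^*+H}\pi_{i0}$. Integrating over them gives
$$\hat s_j(t)/2\le e^{\delta_j^*+H}\hat s_0(t),\qquad e^{\delta_j^*-H}\hat s_0(t)/2\le\hat s_j(t).$$
This is the first claim. The ratio $\hat s_j(t)/\hat s_0(t)$ varies by a factor of at most $9$ on $\mathcal I$, which gives the second.

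(ii) Let
$$V_t(\nu)=\log\Big(1+\sum_{j=1}^J\exp(\delta_j^*(t)+x_j\cdot\nu)\Big)$$
be the inclusive value. It is convex in $\nu$, with Lipschitz constant at most $H/\bar\nu$. For $t<t'$ in $\mathcal I$, we have $0\le V_t-V_{t'}\le D$. Comparing choice probabilities at $t$ and $t'$ gives
$$e^{t'-t}=\frac{\hat s_j(t)}{\hat s_j(t')}=e^{\delta_j^*(t)-\delta_j^*(t')}\,\mathbb E_j\big[e^{-(V_t-V_{t'})(\nu_i)}\big],$$
where $\mathbb E_j$ is taken at $t'$. This expectation puts weight at least $1/2$ on $B_{\bar\nu}$, and $t'-t\le2$. So if $\delta_j^*(t)-\delta_j^*(t')\ge r$, then
$$\max_{B_{\bar\nu}}(V_t-V_{t'})\ge r-2-\log2\ge r/2.$$

Set $n=\sqrt{D/r}\ge1$ and $U_l(\nu)=(2/r)V_{t_{m-l}}(\bar\nu\nu/n)$. These functions have Lipschitz constant at most $2H/(rn)\le n$. Lemma 4 applies with $M=2n^2$, and gives $m\le4(4/\sqrt{c_0})^Kn^{K+2}$. □

*Proof of Proposition 2.* Let $\Gamma_1=C_1^KD^{1+K/2}$. For $8\le r\le D$, partition $\mathcal I$ from left to right, making a cut whenever $\delta^*(t)$ has moved by exactly $r$ in the sup norm since the previous cut. By Lemma 5 there are at most $\Gamma_1r^{-1-K/2}$ cuts. Since each coordinate is monotone, $\delta^*$ varies by at most $r$ on each piece.

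(i) Take $r=8$ and a piece of length $u>0$. For $t$ in the piece, apply Lemma 2 with $t'$ the farther endpoint. This gives $\tau(t)\le2e^8/u$. Each piece thus contributes at most $2e^8$ to the integral, and
$$\int_0^\ell\tau(t)\,dt\le2e^8(\Gamma_1+1)\le4e^8\Gamma_1.$$
Also $\tau\le\sum_jh_j$, and the integral of each $h_j$ is at most $D$ by (3) and Lemma 5. This gives the bound $JD$.

(ii) Let $r$ range over the powers of two in $[8,D]$, so that $\sum_rr^{-1/4}<4$. Set
$$u_r=\frac{\gamma\ell\,r^{3/4+K/2}}{20\,\Gamma_1}\le\frac\ell2.$$
For each $r$, discard every $t$ within $u_r$ of a cut at scale $r$. The total measure discarded is at most
$$\sum_r2u_r\Gamma_1r^{-1-K/2}=\frac{\gamma\ell}{10}\sum_rr^{-1/4}<\frac{\gamma\ell}2.$$
Also discard every $t$ with $\tau(t)>8e^8\Gamma_1/(\gamma\ell)$. By Markov's inequality, these have measure at most $\gamma\ell/2$.

Fix a remaining $t\in[0,\ell]$. Lemma 3 with $u=\ell/2$ brings the error to at most $D$ in $\lceil2R/\ell\rceil$ steps. For each $r$, the interval $[t-u_r,t+u_r]$ lies in one piece at scale $r$. So Lemma 3 reduces an error of at most $2r$ to at most $r$ in $\lceil2r/u_r\rceil$ steps. Going through the scales in decreasing order, the error falls from $D$ to $8$ in at most
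$$\sum_r\frac{4r}{u_r}=\frac{80\,\Gamma_1}{\gamma\ell}\sum_rr^{1/4-K/2}\le\frac{320\,\Gamma_1}{\gamma\ell}$$
steps. By Proposition 1(i), after a further $O(\tau(t)\log(1/\epsilon))$ steps the error is at most $\epsilon$ and remains so. Adding these counts and choosing $C$ large proves the bound. The claim about the logit starting value is Lemma 5(i). □

### Proof of Proposition 3

Fix $K$, $\hat s_0$ and $\ell$. Let $d$ be a large even integer, and set
$$n=2^{d/2},\qquad A=d^2,\qquad L=d^4,\qquad\eta=(e^\ell-1)/n^2.$$
Call a quantity *negligible* if it is uniformly smaller than every fixed power of $1/n$ as $d\to\infty$. Any polynomial in $n$ times $e^{-A/2}$ is negligible. For an integer $0\le r<n^2$, write $r=\sum_{b=0}^{d-1}\beta_b(r)2^b$ with $\beta_b(r)\in\{0,1\}$.

*Step 1: Products.* Each product has a location $a_j\in\mathbb R\times\mathbb R^{K-1}$, whose first coordinate is its *height* $q_j$. Let $a_0=(-n,0)$ and $x_j=2L(a_j-a_0)$. Describe $\delta$ by the *levels* $Y_j=\delta_j+L|a_j|^2$. Then

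$$\delta_j+x_j\cdot\nu=\big[Y_j-L|a_j-\nu|^2\big]-\big[Ln^2-L|a_0-\nu|^2\big].\tag{6}$$

So the two brackets can be treated as the utilities of product $j$ and of the outside good.

Since $K\ge3$, there are unit vectors $v_0,\dots,v_{d-1}\in\mathbb R^{K-1}$ forming a regular polygon. They satisfy $|v_b-v_{b'}|\ge4/d$ for $b\ne b'$. For each center $c\in\{0,4,\dots,4(n-1)\}^{K-1}$, introduce the following products, with weights $w_j$.

- For each $b$, *row* $(c,b)$ has products at $(q,c+v_b)$, $q=0,\dots,n$. Their weights are $27/28$ for $q=0$, $8^{-q}/4$ for $0<q<n$, and $(2/7)8^{-n}$ for $q=n$. These sum to one.
- There are *probes* at $(q,c)$, $q=1,\dots,n$, with weights $\eta^28^{-q}$.

There are $n^K$ probes in all. Give them distinct *phases* $\phi_j\in\{1/n^K,2/n^K,\dots,1\}$.

Choose $\chi$ so that $\chi e^\ell\sum_jw_j=1-\hat s_0$, and let $\hat s_j=\chi e^\ell w_j$. From now on, shares and consumer masses are measured in units of $\chi$. The target share of product $j$ is then $zw_j$, where $z=e^{\ell-t}\in[1,e^\ell]$.

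*Step 2: Consumers.* Each type has a position $\nu$, a mass, and one or two alternatives called its *homes*. Its height is that of the home listed first. Row $(c,b)$ has the following types.

- For $q=1,\dots,n$, a *link* at $(q-\frac12,c+v_b)$ has mass $8^{-q}$. Its homes are the row's products at heights $q$ and $q-1$.
- An *end type* at $(n,c+v_b)$ has mass $8^{-n}/7$. Its home is the row's product at height $n$.
- A *driver* with threshold $\kappa\ge0$ is placed at $\big(-(\kappa/L+|c+v_b|^2)/(2n),\ c+v_b\big)$. Its homes are the row's product $j$ at height $0$ and the outside good. At this position, (6) equals $Y_j-\kappa$. There is one driver with threshold $0$ and mass $6/7$. For each $r=0,\dots,n^2-1$, there is one with mass $\eta$ and threshold
$$\kappa_{b,r}=(2r+2-\beta_b(r))A.$$

A probe $j$ at $(q,c)$ has the following types.

- An *anchor* at $(q,c)$ has mass $w_j(1+\eta\phi_j)$. Its home is the probe.
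- For each $b$, a *spoke* at $(q,c+v_b/2)$ has mass $w_j\eta2^b$. Its homes are the probe and the product of row $(c,b)$ at height $q$.

The types of a row have total mass $e^\ell$, and those of probe $j$ have total mass at most $e^\ell w_j$. The total so far is therefore below $1/\chi$. Put the remainder on one more driver, in any row, with threshold $(2n^2+1)A$. This defines a probability distribution $F$. Within a row, distinct thresholds differ by at least $A$.

I consider the market sizes for which

$$z=1+\eta(r+f),\qquad r\in\{1,\dots,n^2-2\},\qquad f\in[1/4,3/4].\tag{7}$$

They make up a fraction of $[0,\ell]$ that tends to $1/2$, and so exceeds $1/3$ for large $d$. Fix one of them. Write $\operatorname{logit}p=\log(p/(1-p))$, and let
$$p(z)=(2z-1)/7,\qquad\alpha(z)=\operatorname{logit}p(z).$$
On $[1,e]$, the function $\alpha$ is Lipschitz and $|\alpha|\le2$.

Call $Y$ *admissible* if
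$$|Y_j-\alpha(z)q_j-\kappa_{b,r}|\le3\quad\text{for every product }j\text{ in every row }(c,b),$$
$$2rA-1\le Y_j-\alpha(z)q_j\le(2r+3)A+1\quad\text{for every probe }j.$$
For large $d$, row products then satisfy the second condition too.

*Step 3: At admissible levels, types choose among their homes.* Take a type $i$ and a product $j$ that is not one of its homes. Let $\Delta$ be the absolute difference of their heights. Compare the squared distance from the type to $j$ with the squared distance to its first home.

The excess from the first coordinate is zero if $j$ has the height of one of the inside homes, in which case $\Delta\le1$. Otherwise it is at least $\Delta\ge1$. The excess from the other coordinates is zero if $j$ shares those coordinates with an inside home. Otherwise it is at least $8/d^2$. The smallest case is a spoke and another row with the same center, where
$$|v_{b'}-v_b/2|^2-1/4=|v_{b'}-v_b|^2/2\ge8/d^2.$$
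Both excesses vanish only at a home. Hence the total excess is at least $(8/d^2)\max\{1,\Delta\}$.

The level of $j$ exceeds that of the first home by at most $3A+2+2\Delta$. Since $8L/d^2=8A$, (6) gives
$$\pi_{ij}\le e^{-A(1+\Delta)}.$$
If the type is not a driver and has height $q\ge1$, the outside good has utility at most $-Lnq$. Its first home has utility at least $-1-2q-L/4$. So $\pi_{i0}\le e^{-A}$ as well.

The numbers of types and products are bounded by a polynomial in $n$. The mass of any type divided by $w_j$ is at most a polynomial in $n$ times $8^\Delta$. Consequently, restricting every type to a logit choice among its homes changes the demand for each product $j$ by only a negligible multiple of $w_j$. The same holds for the demand coming from any subset of types.

*Step 4: The solution is admissible.* Let $f^\pm=f\pm1/8$ and $z^\pm=z\pm\eta/8$. For products in row $(c,b)$, define
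$$Y_j^\pm=\kappa_{b,r}+\operatorname{logit}f^\pm+\alpha(z^\pm)q_j.$$
For probes, define
$$Y_j^+=(2r+3)A+\alpha(z^+)q_j,\qquad Y_j^-=2rA+\alpha(z^-)q_j.$$
Both vectors are admissible for large $d$, because $|\operatorname{logit}f^\pm|\le\log7<2$ and $n\eta\to0$. I compute demand at $Y^\pm$ up to negligible multiples of $w_j$. Write $p=p(z^\pm)$.

Every link chooses its upper home with probability $p$. The driver with threshold $\kappa_{b,r}$ buys with probability $f^\pm$. Drivers with lower thresholds buy, and those with higher thresholds do not. The drivers of a row thus supply $6/7+\eta(r+f^\pm)=z^\pm-1/7$. Apart from spokes, demand for a row product is

$$\begin{aligned}
q=0:&\quad z^\pm-\tfrac17+\tfrac18(1-p)=\tfrac{27}{28}z^\pm,\\
0<q<n:&\quad8^{-q}p+8^{-q-1}(1-p)=\tfrac14\,8^{-q}z^\pm,\\
q=n:&\quad8^{-n}\big(p+\tfrac17\big)=\tfrac27\,8^{-n}z^\pm.
\end{aligned}$$

In each case this is $z^\pm w_j$. The product's spoke, if it has one, adds at most $8\eta^2w_j$, which is small relative to the margin $\eta w_j/8$.

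At $Y^+$, a probe gets its anchor and all its spokes. Its demand is $w_j(1+\eta(\phi_j+n^2-1))\ge w_j(z+\eta/4)$. At $Y^-$ it gets only its anchor, so its demand is $w_j(1+\eta\phi_j)\le w_j(z-\eta/4)$.

For large $d$, the corresponding mean utilities therefore satisfy $\mathcal S(\delta^-)\le\hat{\mathbf s}(t)\le\mathcal S(\delta^+)$. Thus $T_t(\delta^-)\ge\delta^-$ and $T_t(\delta^+)\le\delta^+$. Since $T_t$ preserves order and its iterates converge, $\delta^-\le\delta^*(t)\le\delta^+$. So the levels at the solution are admissible.

*Step 5: One probe converges slowly.* Choose a probe $j$ with $|\phi_j-f|\le n^{-K}$. Let its *core* consist of its anchor and those of its spokes with $\beta_b(r)=1$. By the binary expansion of $r$, the core has mass $w_j(1+\eta(\phi_j+r))$.

Write $m_i$ for the mass of type $i$. At the solution, set
$$\text{loss}=\sum_{i\in\text{core}}m_i(1-\pi_{ij}),\qquad\text{gain}=\sum_{i\notin\text{core}}m_i\pi_{ij}.$$
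Demand equals $zw_j$, so by (7),
$$\text{gain}-\text{loss}=w_j\eta(f-\phi_j).$$

Measure levels net of $\alpha(z)q_j$. The spokes in the core compare the probe with row products whose levels are within $3$ of $(2r+1)A$. Its other spokes compare it with levels within $3$ of $(2r+2)A$. If the probe's level is at least $(2r+\frac32)A$, Step 3 shows that the loss is a negligible multiple of $w_j$. Otherwise the gain is.

In either case, $\text{gain}+\text{loss}\le2w_j\eta n^{-K}$ for large $d$. Therefore

$$1-P_{jj}=\frac{\sum_im_i\pi_{ij}(1-\pi_{ij})}{zw_j}\le2\eta n^{-K}\le\frac{4\ell}{n^{K+2}}.\tag{8}$$

Since $P$ is nonnegative, $\rho(t)\ge P_{jj}$. With Proposition 1, this gives
$$\tau(t)\ge\frac1{1-\rho(t)}\ge\frac{n^{K+2}}{4\ell}.$$

*Step 6: The size of $H$.* All locations and taste vectors have norm $O(n)$, with constants depending only on $K$. So $\max_j|x_j|\cdot\max_i|\nu_i|\le C_Kd^42^d$. Given $H$, take the largest even $d$ with $C_Kd^42^d\le H$. Then $n^2=2^d\ge c_K'H/\log^4H$, and the proposition follows. □

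### Proof of Proposition 4

The next lemma is a version of the relation between hitting and mixing times of reversible Markov chains (Aldous, 1982). I include a direct proof.

**Lemma 6** (Overlap of rows). *Let $k=\lceil8\tau\rceil$. Any two rows of $Q^{2k}$ are within $1/2$ of each other in total variation.*

*Proof.* Let $\mathcal E(f,g)=\sum_{j=0}^J\hat s_jf_j((I-Q)g)_j$. The operator $Q$ is self-adjoint for the weights $\hat s_j$, with spectrum in $[0,1]$. So $\mathcal E$ is symmetric and positive semidefinite.

Extend $h$ by $h_0=0$. Then $((I-Q)h)_j=1$ for $j\ge1$. Hence $\mathcal E(g,h)=\sum_j\hat s_jg_j$ whenever $g_0=0$. In particular, $\mathcal E(h,h)\le\tau$.

Take $f\in[0,1]^{J+1}$, with mean $\bar f=\sum_j\hat s_jf_j$ and variance at most $1/4$. For $l\ge k$, let $g=Q^lf-(Q^lf)_0\mathbf 1$. Then
$$\mathcal E(g,g)\le\tfrac14\max_{0\le x\le1}x^{2l}(1-x)\le\frac1{8l}.$$
By the Cauchy–Schwarz inequality,
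$$|\bar f-(Q^lf)_0|=|\mathcal E(g,h)|\le\sqrt{\tau/(8l)}\le1/8.$$

The chain with transition matrix $Q$ reaches $0$ from $j$ in expected time $h_j\le\tau$. It therefore fails to do so within $k$ steps with probability at most $1/8$. Conditioning on the hitting time gives $|(Q^{2k}f)_j-\bar f|\le1/4$ for every $j$, which proves the lemma. □

*Proof of Proposition 4.* With $y=\exp(\delta-\delta^*)$ and $y_0=1$, iteration (2) is $y\leftarrow G(y)/G_0(y)$. Let $\omega(y)=\max_jy_j/\min_jy_j$. This ratio is unaffected by normalization. It does not increase under $G$, because $G$ preserves order, is homogeneous and fixes $\mathbf 1$. Initially $\omega\le e^{2R}$, and at every step $\|\delta-\delta^*\|_\infty\le\omega-1$.

Let $N=2\lceil8\tau\rceil\le18\tau$, and scale $y$ so that its entries lie in $[1,\omega]$. Iterating (4) gives
$$\frac{(G^N(y))_j}{(G^N(y))_m}\le(Q^Ny)_j\,\big(Q^N(1/y)\big)_m.$$
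By Lemma 6, rows $j$ and $m$ of $Q^N$ both dominate one half of a common probability vector. Let $a$ be the mean of $y$ under that vector. By convexity, the corresponding mean of $1/y$ is at most $(1+\omega-a)/\omega$. So the right side is at most
$$\frac{a+\omega}2\cdot\frac{1+2\omega-a}{2\omega}\le\frac{(1+3\omega)^2}{16\omega}\le1+\frac9{16}(\omega-1).$$
Thus every $N$ steps multiply $\omega-1$ by at most $9/16$. This proves the error bound, and the average step count follows from Proposition 2(i).

The Jacobian of (2) at the solution is $Q$ acting on vectors modulo constants. Its spectral radius is therefore the second largest eigenvalue $\lambda_2$ of $Q$. Using the indicator of product $j$ in the Rayleigh quotient gives
$$1-\lambda_2\le\frac{1-P_{jj}}{1-\hat s_j(t)}.$$
The probe in (8) has market share at most $1/2$, because another probe has the same share. This gives the last claim. □
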